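# The complexity of separating zero-half cuts for the opportunistic replacement problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cutting planes for the standard formulation of the opportunistic replacement problem, with a fixed number $n\ge2$ of components and with the lives and the planning horizon $T$ as input. Although the problem itself is then solvable in time polynomial in $T$, separating its zero-half Chvátal-Gomory cuts is shown to be strongly NP-hard. The same holds for every family of rank-one split cuts that contains them. We give an algorithm that separates the zero-half cuts in time $2^{O(T^{n/(n+1)})}$, up to a polynomial factor, and show that the exponent is optimal under the Exponential Time Hypothesis. Without any complexity assumption, the zero-half and Chvátal-Gomory closures can require linear extended formulations of size $2^{\Omega(T^{n/(n+1)}/\log T)}$.

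## Introduction

When a machine is stopped for maintenance, it may pay to replace parts that still have some life left. The opportunistic replacement problem, which goes back to [DEW91], is the basic integer programming model of this decision. It is NP-hard when the number of components is part of the input [Alm12].

In his thesis [Önn10], Önnheim derives two classes of facets of the replacement polytope. He separates a part of the first class in polynomial time by shortest paths. The second class consists of zero-half cuts. He suggests that a most violated zero-half cut may be hard to find, and leaves the question open [Önn10, Sections 3.2.3 and 4.1].

This paper answers the question. For every fixed number $n\ge2$ of components, we prove the following.

1. Separation is strongly NP-hard over every relaxation between the split closure and the zero-half closure (Theorem 12).
2. Under the Exponential Time Hypothesis (ETH), no relaxation between the Chvátal-Gomory closure and the zero-half closure can be separated in time $2^{o(T^{n/(n+1)})}$. Unconditionally, each such polyhedral relaxation has worst-case extension complexity $2^{\Omega(T^{n/(n+1)}/\log T)}$ (Theorem 13).
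3. The zero-half cuts can be separated by one shortest path computation in a graph of size $2^{O(T^{n/(n+1)})}$, and their closure has an extended formulation of that size (Theorem 14).

For two components, the replacement polytope thus has a formulation of size $O(T^3)$, while its approximation by zero-half cuts can need size $2^{T^{2/3-o(1)}}$. For one component the linear relaxation is already integral.

For general linear systems, separation is known to be NP-hard for zero-half cuts [CF96], Chvátal-Gomory cuts [Eis99] and split cuts [CL03], also inside the unit cube [LPS11, CLL20, Lee19]. The closest argument is that of Brugger and Schulz [BS21], who reduce from the stable set problem and test a slightly perturbed average of integer points. We use both ideas. The earlier reductions, however, design the constraint matrix freely. Here the matrix is determined by $n+1$ integers, so the graph has to be encoded in the point that is separated. The exponent $n/(n+1)$ is familiar from geometric problems in dimension $n+1$, where lower bounds are also obtained by routing in a grid [Ber20].

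The paper has four main chapters. Chapter 1 fixes notation. Chapter 2 constructs fractional points from a pattern of replacement times and studies which cuts they satisfy. Chapter 3 fits such patterns into a short horizon. Chapter 4 contains the lower bounds and the algorithm.

## Chapter 1. The replacement model and its closures

This chapter collects the definitions and the known results that we need.

### 1.1 Basic premises

An instance consists of a horizon $\mathcal T=\{1,\dots,T\}$ and lives $T_1,\dots,T_n\le T$. Throughout, $n\ge2$ is fixed, and implied constants may depend on it. A *window* of component $i$ is a set of $T_i$ consecutive times in $\mathcal T$. Let $P$ be the polytope defined by

$$\sum_{t\in J}x_{it}-1\ge0,\qquad z_t-x_{it}\ge0,\qquad x_{it}\ge0,\qquad 1-z_t\ge0, \tag{1.1}$$

for all components $i$, windows $J$ of $i$, and times $t$. The left-hand sides are called *slacks*. Let $S$ be the set of integer points of $P$. Here $x_{it}=1$ means that component $i$ is replaced at time $t$, and $z_t=1$ that a maintenance occasion takes place. The *replacement polytope* is $\operatorname{conv}S$.

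The extension complexity $\operatorname{xc}(Q)$ of a polyhedron $Q$ is the least number of inequalities in a linear system whose solution set projects onto $Q$. The following observation is standard; compare [Önn10, Section 4.2].

**Proposition 1.** *We have $\operatorname{xc}(\operatorname{conv}S)=O(T^{n+1})$, and one can optimize and separate over $\operatorname{conv}S$ in polynomial time.*

*Proof.* Take as nodes the possible combinations of a time and the ages of the $n$ components, and as arcs the feasible decisions for one time step. The points of $S$ correspond to the source-sink paths of this acyclic graph. Hence $\operatorname{conv}S$ is a linear image of its unit flow polytope. □

### 1.2 Three closures

An affine function is *integral* if its coefficients and its constant term are integers.

**Definition 2 (Closures).**

- If the sum $\Sigma$ of a set of slacks has even coefficients and an odd constant term, then $\Sigma\ge1$ is a *zero-half cut*. The *zero-half closure* $P_{1/2}$ consists of the points of $P$ that satisfy all such cuts.
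- The *Chvátal-Gomory closure* $P_{\rm CG}$ consists of the points of $P$ that satisfy $f\le0$ for every integral affine $f$ with $f<1$ on $P$.
- The *split closure* $P_{\rm split}$ is the intersection, over all integral affine $f$, of the sets $P_f=\operatorname{conv}\{y\in P: f(y)\notin(0,1)\}$.

It follows that

$$\operatorname{conv}S\subseteq P_{\rm split}\subseteq P_{\rm CG}\subseteq P_{1/2}\subseteq P.$$

A *relaxation* $Q$ assigns a subset of $P$ to every instance. Its *membership problem* is to decide whether a given rational point of $P$ lies in $Q$. Any exact separation algorithm solves this problem.

### 1.3 Stable sets

Let $\operatorname{stab}(G)$ be the largest size of a stable set in a graph $G$, and let $\operatorname{STAB}(G)$ be its stable set polytope. We write $g(I)=\sum_{v\in I}g_v$ and

$$B(G)=\{g\in[0,1]^{V(G)}: g(I)\le1\text{ for every stable set }I\}.$$

**Theorem 3.** *The following statements hold for graphs with $\nu$ vertices.*

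1. *[Zuc07] It is NP-hard to distinguish $\operatorname{stab}(G)\ge\nu^{0.9}$ from $\operatorname{stab}(G)\le\nu^{0.1}$.*
2. *[IPZ01, JS99] Under ETH, $\operatorname{stab}(G)$ cannot be computed in time $2^{o(\nu)}$ for graphs of maximum degree three.*
3. *[GJW18] There is an infinite family of graphs of bounded degree with $\operatorname{xc}(\operatorname{STAB}(G))\ge2^{\Omega(\nu/\log\nu)}$.*
4. *[Ful72] $\operatorname{STAB}(G)=\{y\ge0: g^{\mathsf T}y\le1\text{ for all }g\in B(G)\}$.*

## Chapter 2. A family of fractional points

In this chapter we assume that a suitable pattern of replacement times is given. Its existence is proved in Chapter 3.

### 2.1 Combs and layouts

Fix a time $\tau$, called the *seam*. Times $t\le\tau$ lie *before* the seam, and the others *after* it.

**Definition 4 (Comb).** A set $A\subseteq\mathcal T$, with at least $k$ points on each side of the seam, is a *$k$-comb* for component $i$ if

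- every window of $i$ contains at least $k$ points of $A$, and
- any $k$ consecutive points of $A$ are exactly the points of $A$ in some window of $i$.

Number the points of a comb by consecutive integers, so that the last $k$ points before the seam receive $1,\dots,k$. For $1\le j\le k$, *track $j$* consists of the points whose number is congruent to $j$ modulo $k$. *Tuple $s$* consists of the points numbered $s+1,\dots,s+k$.

For $j\ge j'$, the *crossover* $(j,j')$ follows track $j$ before the seam and track $j'$ after it. Counting gives

$$\text{crossover }(j,j')\text{ meets tuple }s\text{ twice if }j'\le s<j,\text{ and once otherwise.} \tag{2.1}$$

Every window contains a tuple, so every crossover is a feasible schedule for its component.

*Example.* Let $T=10$ and $\tau=T_i=5$. Then $\{1,2,4,6,7,9\}$ is a 3-comb with tracks $\{1,6\}$, $\{2,7\}$ and $\{4,9\}$. The crossover $(3,1)$ is $\{4,6\}$. The opposite change of tracks would give the infeasible schedule $\{1,9\}$.

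A *system* consists of a set $V$ of $m\ge1$ vertices and a set $R$ of *shared rows*. Each vertex $v$ has a component $i(v)\in\{2,\dots,n\}$ and two disjoint sets $R_v^-,R_v^+\subseteq R$. We write $R_v=R_v^-\cup R_v^+$.

**Definition 5 (Layout).** A *layout* of a system is an instance together with combs $A_1,\dots,A_n$ for its components, with a common seam, such that the following hold.

1. The tracks of $A_1$ are called *rows*. The first $m$ are labelled $\beta_v$, $v\in V$, and the next $m$ are labelled $\alpha_v$, $v\in V$. The remaining ones are labelled by the elements of $R$.
2. The sets $A_2,\dots,A_n$ are pairwise disjoint. The tracks of $A_i$, $i\ge2$, are one *idle* track and, for each $v$ with $i(v)=i$, a *run* of consecutive tracks. In increasing order, these are labelled
$$(v,\beta_v);\qquad (v,r),\ r\in R_v^+;\qquad (v,r),\ r\in R_v^-;\qquad (v,\alpha_v).$$
Tracks of the first two kinds are *late*, and those of the last two kinds are *early*.
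3. Idle tracks are disjoint from $A_1$. Every other track $(v,r)$ has exactly one point in $A_1$, called its *meeting*. The meeting lies on row $r$. It lies before the seam if the track is early, and after the seam if the track is late.

### 2.2 The basic construction

Fix a layout. Let $\xi_{rr'}$ be the incidence vector of the crossover $(r,r')$ of $A_1$, and put $\xi_r=\xi_{rr}$. Let $\eta_0$ be the joint schedule of components $2,\dots,n$ in which each follows its idle track. For tracks $j\ge j'$ in one run, obtain $\eta_{jj'}$ from $\eta_0$ by letting the component of that run follow the crossover $(j,j')$ instead. Put $\eta_j=\eta_{jj}$.

We write $[\xi,\eta]$ for the vector with $x_1=\xi$, $(x_2,\dots,x_n)=\eta$ and

$$z_t=x_{1t}\quad(t\in A_1),\qquad z_t=\sum_{i\ge2}x_{it}\quad(t\notin A_1).$$

This vector is linear in $(\xi,\eta)$. Suppose that $\xi$ and $\eta$ are convex combinations of the schedules above. Since $A_2,\dots,A_n$ are disjoint,

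$$[\xi,\eta]\in P\quad\text{whenever }x_{it}\le x_{1t}\text{ for all }i\text{ and all meetings }t. \tag{2.2}$$

The *base points* are $\omega_r=[\xi_r,\eta_0]$ for every row $r$, and $\omega_j=[\xi_r,\eta_j]$ for every track $j=(v,r)$. They lie in $S$ by (2.2). Let $p$ be their average and $1/\mu$ their number, so that $\mu\le1/(4m)$. Define

$$e_0=[\xi_{2m,1}-\xi_1,\,0],\qquad e_v=[0,\,\eta_{(v,\alpha_v),(v,\beta_v)}-\eta_0].$$

With $\varepsilon=\mu^2/4$, our test points are

$$q(g)=p+\varepsilon\Big(e_0+\sum_{v\in V}g_ve_v\Big),\qquad g\in[0,1]^V. \tag{2.3}$$

Informally, component 1 is given an allowance $\varepsilon$ for changing rows at the seam, and vertex $v$ claims $\varepsilon g_v$ of it. The question is which claims a single cut can add up.

Let $\bar q(g)$ be defined as in (2.3), with $\mu/2$ in place of $\varepsilon$. In $p$, the schedule $\xi_1$ has weight at least $\mu$, and $\eta_0$ has weight at least $2m\mu$. Hence both parts of $\bar q(g)$ are convex combinations of schedules. At a meeting, $\bar q(g)$ has $x_{1t}\ge2\mu-\mu/2$ and $x_{it}\le\mu+\mu/2$ for $i\ge2$. By (2.2),

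$$\bar q(g)\in P,\qquad q(g)=(1-\mu/2)\,p+(\mu/2)\,\bar q(g)\in P. \tag{2.4}$$

### 2.3 Violated zero-half cuts

**Proposition 6.** *Let $I\subseteq V$ be such that the sets $R_v$, $v\in I$, are pairwise disjoint. If $g(I)>1$, then $q(g)\notin P_{1/2}$.*

*Proof.* Write $F\approx F'$ if $F-F'$ is an integer combination of slacks that vanish at $q(g)$. We have $x_{it}\approx0$ for $t\notin A_i$. For every tuple there is therefore a window whose slack is $\approx$ the sum of the variables in the tuple, minus one. Call the tuple *tight* if this slack vanishes at $q(g)$.

By (2.1), all tuples lying on one side of the seam are tight. Subtracting neighbouring tuples shows that the variables of a track on one side of the seam are all $\approx$ each other. Let $x_j^-$ and $x_j^+$ be the variables of track $j$ nearest to the seam, before and after it.

If tuples $s$ and $s'$ of a $k$-comb are tight, where $0\le s<s'\le k$, subtraction gives

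$$\sum_{s<j\le s'}(x_j^--x_j^+)\approx0. \tag{2.5}$$

The only changes of track in $q(g)$ are from row $2m$ to row $1$, and from the last to the first track of a run. By (2.1), relation (2.5) therefore applies to each single shared row and to each whole run.

Put $u_r=x_r^+$ for the rows $r\le m$, and $u_r=x_r^-$ for the other rows. Let $W$ be the slack belonging to tuple $m$ of $A_1$. Then

$$W\approx\sum_r u_r-1,\qquad W(q(g))=\varepsilon. \tag{2.6}$$

Let $t$ be the meeting of a track $j=(v,r)$, and let $i=i(v)$. Since $z_t-x_{1t}\approx0$,

$$z_t-x_{it}\approx\begin{cases}u_r-x_j^-,& j\text{ early},\\ u_r-x_j^+,& j\text{ late}.\end{cases} \tag{2.7}$$

Let $\mathcal E$ and $\mathcal L$ be the sets of early and late tracks in the runs of $I$. By assumption, these tracks meet distinct rows. Choose the following slacks:

- $W$;
- the slack (2.7) of every track in $\mathcal E\cup\mathcal L$;
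- $x_j^+$ for $j\in\mathcal E$, and $x_j^-$ for $j\in\mathcal L$;
- $u_r$ for every row $r$ that is not met by a track in $\mathcal E\cup\mathcal L$.

By (2.5)–(2.7), their sum is

$$\approx W+\sum_ru_r+\sum_{j\in\mathcal E}(x_j^+-x_j^-)+\sum_{j\in\mathcal L}(x_j^--x_j^+)\approx1+2\Big(W-\sum_{j\in\mathcal E}(x_j^--x_j^+)\Big).$$

We may thus add some vanishing slacks, and cancel any that then occur twice, so that the sum has even coefficients and an odd constant term. Its value at $q(g)$ is $1+2\varepsilon(1-g(I))<1$. □

### 2.4 Chvátal-Gomory cuts

To show that a point satisfies all cuts of a given kind, we decompose the directions $e_0$ and $e_v$. A *move* is a vector $y-\omega$, where $y\in S$ and $\omega$ is a base point.

A vertex $v$ *divides* a pair $\{r,r'\}\subseteq R$ if one member lies in $R_v^-$ and the other in $R_v^+$. In that case let $\eta^v=\eta_{jj'}$, where $j$ is the early and $j'$ the late one of the tracks $(v,r)$ and $(v,r')$. Define

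$$h_v=\tfrac12[\xi_r+\xi_{r'},\,\eta^v+\eta_0],\qquad h_{uv}=\tfrac12[\xi_r+\xi_{r'},\,\eta^u+\eta^v],$$

the latter when a second vertex $u$ divides the same pair. The pair is suppressed in the notation. At every meeting used by $\eta^u$ or $\eta^v$, the two components concerned both have the value $1/2$. Hence $h_v,h_{uv}\in P$ by (2.2).

**Lemma 7.**

1. *The vector $e_0$ is a move, and $e_0+e_v$ is a sum of three moves.*
2. *If $v$ divides $\{r,r'\}$, then $e_v$ is the sum of $h_v-\omega_r$, $h_v-\omega_{r'}$ and four moves.*
3. *If distinct vertices $u$ and $v$ divide $\{r,r'\}$, then $e_u+e_v$ is the sum of $h_{uv}-\omega_r$, $h_{uv}-\omega_{r'}$ and eight moves.*

*Proof.* Write $\alpha=\alpha_v$, $\beta=\beta_v$, $a=(v,\alpha)$ and $b=(v,\beta)$. Each identity below is checked separately before and after the seam, and membership in $S$ follows from (2.2).

We have $e_0=[\xi_{2m,1},\eta_0]-\omega_1$ and

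$$e_0+e_v=([\xi_{\alpha\beta},\eta_{ab}]-\omega_1)+([\xi_{2m,\alpha},\eta_0]-\omega_\alpha)+([\xi_{\beta,1},\eta_0]-\omega_\beta).$$

This proves the first claim.

Now let $j=(v,r)$ be early and $j'=(v,r')$ late. Then

$$\begin{aligned}
e_v-[0,\eta^v-\eta_0]&=[0,\eta_{aj}-\eta_j]+[0,\eta_{j'b}-\eta_{j'}]\\
&=([\xi_\alpha,\eta_{aj}]-\omega_j)+(\omega_r-\omega_\alpha)+([\xi_\beta,\eta_{j'b}]-\omega_{j'})+(\omega_{r'}-\omega_\beta).
\end{aligned}$$

These are four moves, because $\eta_{aj}$ uses only the meeting of $a$, and $\eta_{j'b}$ only that of $b$. The remaining claims follow from

$$2h_v-\omega_r-\omega_{r'}=[0,\eta^v-\eta_0],\qquad 2h_{uv}-\omega_r-\omega_{r'}=[0,\eta^u-\eta_0]+[0,\eta^v-\eta_0].\qquad\square$$

The *arc system* of a graph $G$ on $V$ has two shared rows $(u,v)$ and $(v,u)$ for every edge $uv$. The set $R_v^-$ consists of the arcs leaving $v$, and $R_v^+$ of those entering $v$. The components $i(v)$ may be chosen arbitrarily.

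**Proposition 8.** *For any layout of the arc system of $G$ and any $g\in[0,1]^V$,*

$$q(g)\in P_{\rm CG}\iff q(g)\in P_{1/2}\iff g\in B(G).$$

*Proof.* The first statement implies the second. The sets $R_v$ of the vertices in a stable set are pairwise disjoint, so the second implies the third by Proposition 6.

Let $g\in B(G)$, and let $f$ be an integral affine function with $f<1$ on $P$. Then $f\le0$ on $S$. We must show that $f(q(g))\le0$.

If $f$ is negative at some base point, then $f(p)\le-\mu$. By (2.4),

$$f(q(g))\le-(1-\mu/2)\mu+\mu/2\le0.$$

Otherwise $f$ vanishes at every base point, and its linear part $\ell$ is nonpositive on every move. Put $\sigma=-\ell(e_0)$ and $\lambda_v=\ell(e_v)$. These are integers, and Lemma 7 gives $\sigma\ge0$ and $\lambda_v\le\sigma$. Both ends of an edge $uv$ divide the pair $\{(u,v),(v,u)\}$, so the lemma also gives

$$\lambda_u+\lambda_v\le2f(h_{uv})<2.$$

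Hence $I=\{v:\lambda_v\ge1\}$ is stable, and

$$f(q(g))=\varepsilon\Big(\sum_vg_v\lambda_v-\sigma\Big)\le\varepsilon\sigma\,(g(I)-1)\le0.\qquad\square$$

### 2.5 Split cuts

The *triangle system* of $G$ has a shared row $(C,v)$ for every triangle $C$ and every $v\in C$. This row belongs to $R_v^-$, and to $R_u^+$ for the two other vertices $u$ of $C$. All vertices have $i(v)=2$.

**Proposition 9.** *Take any layout of the triangle system of $G$. Let $1\le\theta\le m$ be an integer, and let $g_v=1/\theta$ for all $v$.*

1. *If $\operatorname{stab}(G)>\theta$, then $q(g)\notin P_{1/2}$.*
2. *If every triangle-free induced subgraph of $G$ has at most $\theta$ vertices, then $q(g)\in P_{\rm split}$.*

*Proof.* Nonadjacent vertices share no row, so the first claim follows from Proposition 6.

For the second, fix an integral affine $f$. The set $P_f$ contains every point of $P$ at which $f$ is an integer. Call $v$ *free* if $f(h_v)$ is an integer for some pair that $v$ divides. If $v$ is not free, then $f(h_v)\in\frac12+\mathbb Z$ for all such pairs.

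Let $C$ be a triangle without free vertices. Among its three rows there are two, $r=(C,u)$ and $r'=(C,v)$, for which $f(\omega_r)$ and $f(\omega_{r'})$ have the same parity. Both $u$ and $v$ divide $\{r,r'\}$, and

$$h_{uv}=h_u+h_v-\tfrac12(\omega_r+\omega_{r'}).$$

Hence $f(h_{uv})$ is an integer. Remove such pairs $\{u,v\}$ from the non-free vertices until a triangle-free set $X$ remains. Then $|X|\le\theta$, and

$$\theta e_0+\sum_ve_v=(\theta-|X|)e_0+\sum_{v\in X}(e_0+e_v)+\sum_{v\text{ free}}e_v+\sum_{\text{removed pairs}}(e_u+e_v).$$

By Lemma 7, this is a sum of at most $\theta+6m\le7m$ vectors $y-\omega$, where $y\in P_f$ and $\omega$ is a base point. The point $q(g)$ is obtained by adding $\varepsilon/\theta$ times this sum to $p$. Each base point has weight $\mu$ in $p$ and loses at most $7m\varepsilon\le\mu$. Thus $q(g)$ is a convex combination of points of $P_f$. □

## Chapter 3. Layouts with a short horizon

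We now construct layouts. Time is divided into frames, and the components are given slightly different periods, so that their tracks pass each other. A track will be able to meet a row if a congruence holds and the two occupy the same part of a frame.

### 3.1 A sufficient condition

**Lemma 10.** *Consider a system with $|R_v|+3\le d$ for all $v$. Let $N,L,M,\kappa$ be positive integers, and let $\delta_2,\dots,\delta_n$ be divisors of $L$ with $L/\delta_i\le M$. Suppose that every vertex and every shared row has a residue $\psi\in\{0,\dots,L-1\}$. Suppose also that every vertex has a colour $c$, and every shared row two colours $c^-,c^+$, all in $\{0,\dots,N-1\}$. Assume the following.*

1. *If $r\in R_v^\pm$, then $\psi(r)\equiv\psi(v)\pmod{\delta_{i(v)}}$ and $c^\pm(r)=c(v)$.*
2. *$V$ can be divided into at most $\kappa$ classes, on each of which $(\psi,c)$ is injective.*
3. *$R$ can be divided into at most $\kappa$ classes, on each of which $(\psi,c^-)$ is injective and $c^+-c^-$ is a function of $\psi$.*
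4. *If $R_u^-\cap R_v^-$ or $R_u^+\cap R_v^+$ is nonempty, then $i(u)=i(v)$.*

*Then the system has a layout with $T=O(d\kappa LN(\kappa M+N))$, computable from these data in time polynomial in $T$.*

*Proof.* Put

$$K=3\kappa L,\qquad D=nd,\qquad H=4DN,\qquad E=3\kappa M+4N,$$

$$\tau=EKH,\qquad T=3\tau,\qquad T_1=KH+D,\qquad T_i=(K+\delta_i)H\quad(i\ge2).$$

For $1\le s\le H$, the time $FH+s$ is said to have *position* $s$ in *frame* $F$.

Number the classes from $0$. For a vertex $v$ or a shared row $r$ in class $s$, define the phases

$$\varphi(v)=\varphi(\beta_v)=\psi(v)+sL,\qquad \varphi(\alpha_v)=\varphi(v)+\kappa L,\qquad \varphi(r)=\psi(r)+(2\kappa+s)L.$$

All phases lie in $\{0,\dots,K-1\}$. Give $\alpha_v$ and $\beta_v$ the colours $c^-=c^+=c(v)$. Vertices of equal phase now have distinct colours. Rows of equal phase have distinct $c^-$ and equal $c^+-c^-$.

*Components $i\ge2$.* Let $i(v)=i$. The $e$-th track of the run of $v$, where $1\le e\le|R_v|+2$, occupies position

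$$4Dc(v)+2D+(i-1)d+e$$

in every frame congruent to $\varphi(v)$ modulo $K+\delta_i$. The idle track occupies position $(i-1)d$ in every frame divisible by $K+\delta_i$.

The set $A_i$ has period $T_i$, so all windows contain equally many of its points. Sliding a window through the horizon shows that $A_i$ is a comb. The seam is the end of a frame and therefore does not cut a run. Modulo $D$, the points of $A_i$ lie in $\{(i-1)d,\dots,id-1\}$. Hence $A_2,\dots,A_n$ are disjoint and contain no multiple of $D$.

*Component 1.* Divide the horizon into rounds $0,\dots,3E-1$ of $K$ frames each. Row $r$ has one *nominal* point in each round, in the frame congruent to $\varphi(r)$ modulo $K$. Its position is $4Dc^-(r)+2D$ up to and including round $E$. It then drifts by $D$ per round until it reaches $4Dc^+(r)+2D$, where it stays. The drift ends no later than round $E+4(N-1)\le2E-1$.

Rows in the same frame drift in parallel, and all nominal positions lie in $[2D,H-2D]$. Thus the nominal points are multiples of $D$, at least $4D$ apart. The rows appear in the same order in every round, with the $\beta_v$ first, the $\alpha_v$ next, and $R$ last.

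*Meetings.* Consider a track $(v,r)$, and let $i=i(v)$. The numbers $K$ and $K+\delta_i$ have greatest common divisor $\delta_i$ and least common multiple $K(K/\delta_i+1)\le EK$. Also $\varphi(r)\equiv\varphi(v)\pmod{\delta_i}$. Each third of the horizon therefore contains a frame that is congruent to $\varphi(r)$ modulo $K$ and to $\varphi(v)$ modulo $K+\delta_i$.

Choose such a frame in the first third if the track is early, and in the last third if it is late. Since the colours agree, the track lies between $1$ and $D-1$ steps after the nominal point of row $r$ in that frame. Displace this point of the row onto the track.

No point is displaced twice. Indeed, two tracks requesting the same point belong to the same component by condition 4. Their vertices then have equal phase and colour, so the tracks coincide. Let $A_1$ be the resulting set of points. Its undisplaced points are multiples of $D$, so there are no other meetings.

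*The set $A_1$ is a comb.* Let $k$ be the number of rows, and let $t_1<\dots<t_Z$ be the points of $A_1$. Consecutive points are more than $3D$ apart. A step between consecutive points of one row involves drift or displacement, but never both. Its length therefore lies between $KH-D$ and $KH+D$. It follows that

$$t_{s+k}-t_s\le T_1<t_{s+k+1}-t_s, \tag{3.1}$$

each inequality holding whenever its indices are defined. Every round contains exactly $k$ points, all in positions between $2D$ and $H-D-1$. Hence (3.1) remains true when we add $t_0=0$ and $t_{Z+1}=T+1$.

The first inequality shows that every window contains at least $k$ points. For $0\le s\le Z-k$, the two together show that $\{t_s+1,\dots,t_s+T_1\}$ is a window containing exactly $t_{s+1},\dots,t_{s+k}$. Finally, the seam is the end of a round, so the rows are numbered as Definition 5 requires. □

### 3.2 Graphs of bounded degree

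For a graph $G$, let $G'$ be obtained by replacing every edge with a path that has $2n$ inner vertices.

**Proposition 11.** *Fix $\Delta$, and let $G$ have $\nu$ vertices and maximum degree at most $\Delta$. For a suitable choice of the components $i(v)$, the arc system of $G'$ has a layout with $T=O(\nu^{(n+1)/n})$, computable in polynomial time.*

*Proof.* Let $N=\lceil\nu^{1/n}\rceil$, and call the elements of $\Gamma=\{0,\dots,N-1\}^n$ *sites*.

We use a standard routing fact [BA91]: every permutation of $\Gamma$ is a product of $2n-1$ permutations, each of which alters only one coordinate. To see this, join the last $n-1$ coordinates of each site to those of its image. This gives an $N$-regular bipartite multigraph, whose edges can be properly coloured with $N$ colours in polynomial time. Change the first coordinate of each site to the colour of its edge, permute within each layer by induction, and then correct the first coordinate. We append the identity to obtain $2n$ factors.

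Place the vertices of $G$ at distinct sites. Divide the edges into at most $2\Delta$ matchings. For each matching, factor the permutation that exchanges the sites of matched vertices. An edge $uv$ thereby receives a sequence of sites $y^0,\dots,y^{2n}$ from the site of $u$ to that of $v$.

Write the corresponding path of $G'$ as $u=w_0,w_1,\dots,w_{2n},w_{2n+1}=v$. Place the inner vertex $w_s$ at $y^s$, and let its *direction* be the coordinate altered by factor $s$. Vertices of $G$, and vertices belonging to identity factors, receive direction 2. Place the edge $w_sw_{s+1}$ at $y^s$, for $0\le s\le2n$. The placement has two properties.

- The site of an edge of $G'$ differs from the site of either end at most in the direction of that end.
- Each site carries at most $\kappa_0=O(\Delta)$ vertices and edges, because all factors are permutations.

Choose primes $N_i$ with $2^{i-1}N<N_i\le2^iN$ for $i=2,\dots,n$. Put $L=N_2\cdots N_n$, $\delta_i=L/N_i$ and $M=2^nN$. Define the residue of a site $y$ by

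$$\psi(y)\equiv y_2-y_1\pmod{N_2},\qquad \psi(y)\equiv y_i\pmod{N_i}\quad(i\ge3).$$

This residue determines the integers $y_2-y_1,y_3,\dots,y_n$. Consequently, at most two sites have a given residue and a given number among $y_1,y_2$.

Vertices and arcs of $G'$ inherit the residues of their sites. For a vertex $v$ at site $y$ with direction $k$, put

$$(i(v),c(v))=\begin{cases}(2,y_2),&k=1,\\(k,y_1),&k\ge2.\end{cases}$$

For an arc $r=(u,v)$, put $c^-(r)=c(u)$ and $c^+(r)=c(v)$.

We check the conditions of Lemma 10. A change of site in the direction of $v$ leaves $\psi$ unchanged modulo every $N_i$ with $i\ne i(v)$. This gives condition 1. Each value of $(\psi,c)$ is taken by at most $2\kappa_0$ vertices, which gives condition 2.

The colour of a vertex is a coordinate other than its direction. An arc at site $y$ therefore has both its colours in $\{y_1,y_2\}$. Divide the arcs into three parts on which $c^+-c^-$ equals $0$, $y_2-y_1$ and $y_1-y_2$, respectively. Each of these is a function of $\psi$. Each value of $(\psi,c^-)$ is taken by at most $4\kappa_0$ arcs, so condition 3 holds with $\kappa=12\kappa_0$. Condition 4 holds because an arc has only one tail and one head.

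Since $d$ and $\kappa$ are bounded, $L=O(N^{n-1})$ and $M=O(N)$, the lemma gives $T=O(N^{n+1})$. □

## Chapter 4. The complexity of separation

We first combine the two preceding chapters, and then give an algorithm with a matching running time.

### 4.1 Lower bounds

**Theorem 12.** *Fix $n\ge2$. Given an instance and a rational point $y\in P$, it is strongly NP-hard to distinguish $y\notin P_{1/2}$ from $y\in P_{\rm split}$. Hence separation is strongly NP-hard for every relaxation $Q$ with $P_{\rm split}\subseteq Q\subseteq P_{1/2}$.*

*Proof.* Let $G$ be a graph with $\nu$ vertices, where $\nu$ is large, and put $\theta=\lfloor\sqrt\nu\rfloor$. Apply Lemma 10 to the triangle system of $G$, with $N=L=M=1$ and with singleton classes. This gives a layout whose horizon is polynomial in $\nu$. Let $y=q(g)$, where $g_v=1/\theta$ for all $v$. Its coordinates have the common denominator $4\theta/\mu^2$, which is also polynomially bounded.

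If $\operatorname{stab}(G)\ge\nu^{0.9}$, then $y\notin P_{1/2}$ by Proposition 9.

Suppose instead that $s=\operatorname{stab}(G)\le\nu^{0.1}$. In a triangle-free induced subgraph every neighbourhood is stable, so the maximum degree is at most $s$. The subgraph is then $(s+1)$-colourable and has at most $s(s+1)\le\theta$ vertices. Hence $y\in P_{\rm split}$ by Proposition 9. Theorem 3(1) completes the proof. □

**Theorem 13.** *Fix $n\ge2$, and let $Q$ be a relaxation with $P_{\rm CG}\subseteq Q\subseteq P_{1/2}$.*

1. *Under ETH, membership in $Q$ cannot be decided in time $2^{o(T^{n/(n+1)})}$ times a polynomial in the input length.*
2. *If $Q$ is polyhedral, then $\operatorname{xc}(Q)\ge2^{\Omega(T^{n/(n+1)}/\log T)}$ on an infinite family of instances.*

*Proof.* Let $G$ have $\nu$ vertices and bounded degree. We recall the effect of even subdivision [Pol74]. A stable set of $G'$ contains at most $n$ of the $2n$ inner vertices of each path. It can contain $n$ of them precisely when it omits at least one end of the path. Hence

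$$\operatorname{stab}(G')=\operatorname{stab}(G)+n|E(G)|.$$

Moreover, $\operatorname{STAB}(G)$ is a projection of the face of $\operatorname{STAB}(G')$ on which every path has $n$ chosen inner vertices.

Take the layout of Proposition 11, so that $T^{n/(n+1)}=O(\nu)$. Let $m=O(\nu)$ be the number of vertices of $G'$. By Proposition 8,

$$B(G')=\{g\in[0,1]^m:q(g)\in Q\}. \tag{4.1}$$

The constant vector $1/\theta$ lies in $B(G')$ if and only if $\operatorname{stab}(G')\le\theta$. Thus $m$ membership tests determine $\operatorname{stab}(G)$. The first claim follows from Theorem 3(2).

Since $q$ is affine, (4.1) also gives $\operatorname{xc}(B(G'))\le\operatorname{xc}(Q)+2m$. Apply linear programming duality to the condition $\max\{g^{\mathsf T}y:g\in B(G')\}\le1$ of Theorem 3(4), using a smallest formulation of $B(G')$. This yields

$$\operatorname{xc}(\operatorname{STAB}(G))\le\operatorname{xc}(\operatorname{STAB}(G'))\le\operatorname{xc}(Q)+3m+1. \tag{4.2}$$

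The second claim follows from Theorem 3(3). □

### 4.2 A matching shortest path algorithm

**Theorem 14.** *Fix $n\ge2$. Given an instance and a rational point of $P$, one can find a most violated zero-half cut, or establish that none is violated, in time $2^{O(T^{n/(n+1)})}$ times a polynomial in the input length. Furthermore, $\operatorname{xc}(P_{1/2})\le2^{O(T^{n/(n+1)})}$.*

*Proof.* We describe a set of slacks by $3n+1$ bits at each time $t$. Of these, $2n+1$ record which of the slacks $z_t-x_{it}$, $x_{it}$ and $1-z_t$ are chosen. The remaining bits $U_i(t)$ give the parity of the number of chosen windows of component $i$ that start no later than $t$. Put $U_i(t)=0$ for $t\le0$.

The window starting at $t$ is chosen exactly when $U_i(t)\ne U_i(t-1)$. We forbid this for $t>T-T_i+1$. The number of chosen windows containing $t$ has the parity of $U_i(t)+U_i(t-T_i)$.

Let $\Sigma$ be the sum of the chosen slacks. Evenness of its coefficients at time $t$ is a condition on the bits at the times $t,t-T_1,\dots,t-T_n$. The function $\Sigma$ itself is a sum over $t$ of affine functions determined by the bits at $t$ and $t-1$. Thus each condition and each term involves a time $t$, together with times that differ from $t$ by one of $1,T_1,\dots,T_n$.

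We order the times by Dirichlet's box principle. Choose a prime $\pi$ with $T<\pi\le2T$, and let $b$ be the largest integer with $b^{n+1}<\pi$. Divide $[0,\pi)^{n+1}$ into $b^{n+1}$ boxes of side $\pi/b$. Two of the $\pi$ vectors $a(1,T_1,\dots,T_n)\bmod\pi$ lie in the same box. Their difference gives an integer $a\not\equiv0\pmod\pi$ with

$$\|a\|,\ \|aT_1\|,\ \dots,\ \|aT_n\|<\pi/b,$$

where $\|\cdot\|$ denotes the distance to the nearest multiple of $\pi$.

Sort the times by $\|at\|$. Each integer value is taken at most twice. Times that differ by one of $1,T_1,\dots,T_n$ have values less than $\pi/b$ apart. Hence every condition and every term involves only times within $w=O(\pi/b)=O(T^{n/(n+1)})$ consecutive places of the order.

Now assign the bits in this order. As a state, remember the bits of the last $w$ times and the parity of the constant term accumulated so far. Check each condition, and add each term, when its last bit is assigned. Accept at the end if the constant term is odd.

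The states form an acyclic graph with $2^{O(w)}$ arcs, whose lengths are affine functions of the point $y$. The source-sink paths correspond to the sets of slacks that define zero-half cuts, and the length of such a path is $\Sigma(y)$. A shortest path therefore gives a most violated cut, or shows that $\Sigma(y)\ge1$ for all cuts.

Finally, we dualize the separation problem, as in [Mar91]. All paths have length at least one if and only if there are node potentials that increase by at least one from source to sink, and by at most the arc length along each arc. Together with (1.1), these linear conditions form an extended formulation of $P_{1/2}$ of the stated size. □

## Chapter 5. Final Remarks

The shortest path approach of [Önn10] has a counterpart for all zero-half cuts, but under ETH the running time in Theorem 14 is optimal up to the constant in the exponent. Unless $\mathrm P=\mathrm{NP}$, a relaxation that is separable in polynomial time and implies all zero-half cuts must sometimes cut into the split closure. For fixed $n$, the formulation of Proposition 1 is such a relaxation.

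The bounds on extension complexity differ by a logarithm in the exponent, which is inherited from Theorem 3(3). By (4.2), a bound $2^{\Omega(\nu)}$ for stable set polytopes of bounded-degree graphs removes it. Exponential bounds for explicit stable set polytopes are reported in the recent preprint [Exp26], on which we have not relied.

Our hardness results concern families that contain all zero-half cuts. We have not shown that the cuts of Proposition 6 define facets, or that the test points are vertices of $P$. The separation of the particular facet classes in [Önn10, Section 3.2] is therefore not settled here. Nor do we know whether Theorem 14 extends to the full Chvátal-Gomory closure.
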